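# The Price of a Reachability Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-based verification methods learn a function that must decrease at every step on the way to a goal, and then bound the probability that a new trajectory violates this requirement. We ask how small that probability can be made, with unlimited data and an unrestricted template, for a system that misses its goal within $T$ steps with probability $p$. For deterministic dynamics the answer is $p$, and safety certificates likewise lose nothing. For stochastic reachability we determine the worst case up to absolute constants, for all $T$ and $p$ and in every dimension. With $s=p^{1/T}$, it is $\min\{1,\,s\max\{1,(T+1)/\log(1/s)\}\}$. We also obtain sharp constants. The worst case is asymptotic to $p^{1/T}$ as $p\to0$, and it tends to $1-e^{-\lambda/e}$ when $p=(\lambda\log T/T)^T$ and $T\to\infty$. Finally, we show that a certificate allowed to switch among $M$ functions raises the exponent of $p$ from $1/T$ to a value between $M/(T+M-1)$ and $M/T$.

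## 1 Introduction

A certificate reduces a temporal property of a dynamical system to inequalities on a scalar function of the state. When no model is available, this function can be learned from sampled trajectories [1, 2]. The resulting guarantee bounds the *certificate risk*, the probability that a new trajectory violates the inequalities. This in turn bounds the *property risk*, the probability that the trajectory violates the property.

Rickard, Abate and Margellos [1] develop such a method for finite-horizon properties, using sample compression [3]. They allow the property to fail with positive probability, and note that their analysis also covers stochastic dynamics. They compare their bound with direct evaluation of the property [4] and interpret the difference as the price of producing a certificate. On a deterministic safety benchmark, they find that this price becomes marginal as the sample size grows.

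Part of the price, however, may remain with infinitely many samples, because a good certificate need not exist. Existence is the subject of converse theorems. Those known for stochastic systems [5–8] impose conditions on the transition kernel, such as a decrease in expectation. They do not address a decrease along every step of a realized trajectory. We therefore ask:

*If a system reaches its goal within $T$ steps with probability $1-p$, what fraction of its trajectories can a single certificate account for?*

We make three contributions.

1. We prove a quantitative converse theorem for the reachability certificates of [1], tight up to absolute constants for every $T$ and $p$. The matching examples are scalar linear systems.
2. We find the sharp constant in two regimes. In particular, useful certificates are guaranteed to exist only when $p$ is at or below the scale $(\log T/T)^T$, and we compute the whole transition at this scale.
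3. We show how the price decreases when the certificate has several modes, with nearly matching upper and lower bounds.

*Notation.* Logarithms are natural, $\log_+=\max\{0,\log\}$, and $t\wedge t'=\min\{t,t'\}$. We write $\mathbb P_x$ and $\mathbb E_x$ when the initial state is $x$. We use Ville's inequality: a non-negative supermartingale satisfies $\mathbb P\{\sup_tS_t\ge z\}\le\mathbb ES_0/z$ for $z>0$.

## 2 Certificates

### 2.1 Discrete-Time Stochastic Systems

Let $X\subset\mathbb R^n$ be compact, with disjoint compact subsets $X_I$ (the initial set) and $X_G$ (the goal). Consider

$$x(k+1)=f(x(k),w(k)),\tag{1}$$

where $f$ is Borel and the disturbances $w(k)$ are i.i.d. and independent of the random initial state $x(0)\in X_I$. Fix a horizon $T\ge1$. The next assumption serves only to make our certificates continuous.

**Assumption 1 (Null Boundaries).** $\mathbb P\{x(k)\in\partial X\cup\partial X_G\}=0$ for $k=0,\dots,T$.

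Let $\tau$ be the first time the state is in $X_G$, with $\tau=\infty$ if this never happens or if the state leaves $X$ first. The *property risk* is $\mathbb P\{\tau>T\}$.

### 2.2 Certificates and Rankings

We use the conditions of [1, Section 2.2]. A *candidate* is a continuous $V\colon\mathbb R^n\to\mathbb R$, together with a number $\delta>-\inf_{X_I}V$, such that

$$V\le0\text{ on }X_I,\quad V\ge-\delta\text{ on }\partial X_G,\quad V>-\delta\text{ on }X\setminus X_G,\quad V>0\text{ on }\mathbb R^n\setminus X.\tag{2}$$

It *certifies* a trajectory if

$$V(x(k+1))-V(x(k))<-\frac1T\Big(\sup_{X_I}V+\delta\Big),\qquad k=0,\dots,k_G-1.\tag{3}$$

Here $k_G$ is the first $k\le T$ with $V(x(k))\le-\delta$, and $k_G=T$ if there is none. The *certificate risk* of $V$ is the probability that (3) fails. We denote its infimum over all candidates by $r^\star$.

This infimum has a combinatorial description.

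**Definition 1 (Ranking).** A *ranking* is a Borel map $W\colon\mathbb R^n\to\{0,\dots,T\}$ that vanishes exactly on $X_G$. It *ranks* a trajectory if $\tau<\infty$ and $W(x(0))>W(x(1))>\dots>W(x(\tau))$.

**Proposition 1 (Reduction to Rankings).** Under Assumption 1,

$$r^\star=\inf_W\mathbb P\{W\text{ does not rank the trajectory}\}.$$

All propositions are proved in Appendix A. A ranked trajectory has $\tau\le T$, so $r^\star$ is at least the property risk.

For comparison, a safety certificate in [1], for a compact unsafe set $X_U$ disjoint from $X_I$, is a continuous $V$ with $V\le0$ on $X_I$ and $V>0$ on $X_U$. Its first $T$ increments along the trajectory must be less than $(\inf_{X_U}V-\sup_{X_I}V)/T$.

**Proposition 2 (Cases with No Price).**

1. For safety, the infimum of the certificate risk equals the probability of visiting $X_U$ by time $T$.
2. For reachability under Assumption 1, if $f$ does not depend on $w$, then $r^\star=\mathbb P\{\tau>T\}$.

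## 3 The Price of a Certificate

### 3.1 Problem Statement

**Problem 1 (Worst-Case Certificate Risk).** For $p\in(0,1)$, determine $R_T(p)$, the supremum of $r^\star$ over all systems (1), in all dimensions, that satisfy Assumption 1 and have property risk at most $p$.

### 3.2 Converse Guarantees

Our lower bounds come from an integrator whose input is lost with probability $\rho$ at each step. For $m\in\{1,\dots,T\}$ and $\rho\in(0,1)$, let

$$x(k+1)=x(k)-w(k),\qquad\mathbb P\{w(k)=0\}=\rho,\quad\mathbb P\{w(k)=1\}=1-\rho.\tag{4}$$

Take $X=[-T-1,T+1]$ and $X_G=[-T-1,0]$, with $x(0)$ uniform on $X_I=[m-\frac23,m-\frac13]$.

**Proposition 3 (Lower Bound).** System (4) has $r^\star=1-(1-\rho)^m$ and property risk at most $\binom T{m-1}\rho^{T-m+1}$. Hence, for $j=0,\dots,T-1$,

$$R_T(p)\ge1-(1-\rho_j)^{j+1},\qquad\text{where }\rho_j=\Big(p\Big/\tbinom Tj\Big)^{1/(T-j)}.\tag{5}$$

The main task is to show that no system is substantially worse. For $q\in(0,1)$, let $c(q)$ be the unique solution in $(0,1)$ of

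$$c\,e^{1-c}=q.\tag{6}$$

Note that $c(q)\sim q/e$ as $q\to0$. The constructions of Section 4 give the following bounds.

**Proposition 4 (Upper Bounds).**

1. If $0<q\le a<1$ and $p\le aq^T$, then
$$R_T(p)\le\frac{T\,c(q)}{\log(1/a)}.\tag{7}$$
2. Let $n_1,\dots,n_B$ be positive integers with sum $T$. Put $q=p^{1/(T+B+1)}$ and $\varepsilon_b=q+n_bc(q)/\log(1/q)$. If every $\varepsilon_b<1$, then
$$1-R_T(p)\ge(1-q)\prod_{b=1}^B(1-\varepsilon_b).\tag{8}$$

**Theorem 1 (Price of a Reachability Certificate).** Let $T\ge1$ and $p\in(0,1)$, and put

$$s=p^{1/T},\qquad\ell=\log(1/s),\qquad\Lambda=s\max\Big\{1,\frac{T+1}\ell\Big\}.$$

1. For all $T$ and $p$,
$$\tfrac1{34}\min\{1,\Lambda\}\le R_T(p)\le\min\{1,2\Lambda\}.$$
2. If $\ell\ge T+1$, then
$$s\le R_T(p)\le\frac s{1-s}.$$
3. If $\ell\to\infty$ and $\ell/T\to0$, then
$$R_T(p)=1-\exp\Big(-(1+o(1))\frac{Ts}{e\,\ell}\Big).$$

In particular, for every $\lambda>0$,

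$$\lim_{T\to\infty}R_T\Big(\big(\tfrac{\lambda\log T}T\big)^T\Big)=1-e^{-\lambda/e}.\tag{9}$$

**Proof.** *Part 2.* The lower bound is (5) with $j=0$. For the upper bound take $q=se^{1-s}$ and $a=e^{-T(1-s)}$. Then $c(q)=s$ and $aq^T=p$. The requirement $q\le a$ reads $\ell\ge(T+1)(1-s)$, which holds. Thus (7) gives $s/(1-s)$.

*Part 1, upper bound.* If $\ell\ge T+1$, use Part 2. If $s>1/3$, then $2\Lambda\ge4/(3\log3)>1$. In the remaining case take

$$q=a=p^{1/(T+1)}=se^{\ell/(T+1)}\le es,$$

so that (7) gives $R_T(p)\le(T+1)c/\ell$ with $c=c(q)$. Since $ce^{-c}=q/e\le s\le1/3<(\log2)/2$, we have $c<\log2$. Hence $c\le2s$.

*Part 1, lower bound.* If $\ell<1$, then (5) with $j=0$ gives $R_T(p)\ge s>1/e$. Otherwise put $j=\lfloor T/(\ell+1)\rfloor\le T/2$. Then $j\ell\le T-j$, so

$$\rho_j=s\,e^{-j\ell/(T-j)}\binom Tj^{-1/(T-j)}\ge\frac se\binom Tj^{-1/(T-j)}\ge\frac s{4e}.\tag{10}$$

Also $(j+1)(\ell+2)>T+1$, so $j+1\ge\frac13\max\{1,(T+1)/\ell\}$. By (5),

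$$R_T(p)\ge1-e^{-\Lambda/(12e)}\ge\frac{\min\{1,\Lambda\}}{12e+1}\ge\frac{\min\{1,\Lambda\}}{34}.$$

*Part 3, lower bound.* Take the same $j$. Now $j\sim T/\ell$ and $j/T\to0$, so $\binom Tj^{1/(T-j)}\to1$. By (5) and (10),

$$-\log(1-R_T(p))\ge(j+1)\rho_j\ge(1-o(1))\frac{Ts}{e\ell}.$$

*Part 3, upper bound.* Apply (8) with $B=\lceil T\sqrt s\rceil$ and the $n_b$ as equal as possible, so that $n_b\le s^{-1/2}+1$. We have

$$\frac{(B+1)\ell}T\le\ell\sqrt s+\frac{2\ell}T\to0.$$

It follows that $q\sim s$, $\log(1/q)\sim\ell$, $c(q)\sim s/e$ and $\max_b\varepsilon_b\to0$. Therefore

$$-\log(1-R_T(p))\le(1+o(1))\Big((B+1)q+\frac{Tc(q)}{\log(1/q)}\Big)=(1+o(1))\frac{Ts}{e\ell}.$$

Finally, (9) is the case $s=\lambda\log T/T$, where $\ell\sim\log T$. ∎

We add three comments.

1. **Consequence for data-driven guarantees.** The guarantee of [1, Section 3.2] is proved by bounding the certificate risk with confidence $1-\beta$. Any such bound is at least $r^\star$ with probability at least $1-\beta$, whatever the template, algorithm or sample size. The guarantee remains valid for stochastic dynamics, and Theorem 1 quantifies how conservative it can be forced to be.

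2. **Transition densities.** The obstruction does not depend on exact repetition of a state. Replace (4) by $x(k+1)=\lceil x(k)\rceil-w(k)-v(k)$, with independent $v(k)$ uniform on $[\frac13,\frac23]$. The property risk is unchanged. Independently for each of the $m$ unit cells, there is a second visit with probability $\rho$, and the first two states in the cell are then i.i.d. A ranking decreases between them with probability at most $1/2$. Hence $r^\star\ge1-(1-\rho/2)^m$.

3. **Remaining constants.** When $\ell$ is of order $T$ but less than $T+1$, the theorem determines $R_T(p)$ only up to a constant factor. When $\ell$ stays bounded and $T\to\infty$, monotonicity in $p$ and (9) give $R_T(p)\to1$, but we do not determine the rate.

## 4 Certificate Synthesis

We now construct the rankings behind Proposition 4. Whether a trajectory is ranked does not depend on what happens after it enters $X_G$ or leaves $X$. In this section and in Appendix A.4 we therefore make all such states absorbing. The functions $u_k(x)=\mathbb P_x\{\tau>k\}$ then satisfy

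$$u_0=\mathbf 1_{\mathbb R^n\setminus X_G},\qquad u_{k+1}(x)=\mathbb E_x\,u_k(x(1)).$$

### 4.1 Rankings from a Random Threshold

For $q,\theta\in(0,1)$, define

$$Z_k(x)=\min_{0\le j\le k}q^{-j}u_j(x),\qquad W_\theta(x)=\min\big(\{k\ge0:Z_k(x)\le\theta\}\cup\{T\}\big).\tag{11}$$

The rank of a state is thus the first time its survival probability falls to the curve $\theta q^k$, capped at $T$. The values $Z_k(x)$ lie in $[0,1]$ and are non-increasing in $k$. If $x\notin X_G$ and $Z_k(x)<1$, the minimum is attained at some $j\ge1$. Bounding $Z_{k-1}$ by its term of index $j-1$ gives

$$\mathbb E_xZ_{k-1}(x(1))\le qZ_k(x)\qquad\text{whenever }k\ge1\text{ and }Z_k(x)<1.\tag{12}$$

On $X_G$ both sides vanish.

For a fixed $\theta$, Markov's inequality and (12) bound the probability of losing the decrease by $q$ per step, at ranks below $T$. This leads to a bound of order $Tq$. A random $\theta$ saves the factor $e\log(1/q)$, through the following lemma. Its bound does not depend on the length of the process.

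**Lemma 1 (Crossing a Random Threshold).** Let $0<q\le a<1$. Let $Y_0,\dots,Y_J$ be a $[0,1]$-valued process, adapted to a filtration $(\mathcal F_t)$, with

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le qY_t\quad\text{on }\{Y_t<1\}.$$

Let $\theta$ be independent of the process, with $\log\theta$ uniform on $(\log a,0)$. Then

$$\mathbb P\{Y_t\le\theta<Y_{t+1}\text{ for some }t<J\}\le\frac{c(q)}{\log(1/a)}.$$

**Proof.** Write $c=c(q)$ and $F(y)=c\min\{1,y/a\}$. We claim that, for $y\in[0,1]$ and $z\in[a,1]$,

$$\log_+(y/z)+F(y)\le\frac{cy}{qz}.\tag{13}$$

If $y\le z$, this follows from $F(y)\le cy/a$ and $qz\le a$. If $y>z$, then (6) gives

$$\log(y/z)+c=1+\log\frac{cy}{qz}\le\frac{cy}{qz}.$$

Put $d_t=\log_+\big(Y_{t+1}/\max\{a,Y_t\}\big)$. On $\{Y_t<1\}$, (13) yields

$$\mathbb E[d_t+F(Y_{t+1})\mid\mathcal F_t]\le\frac{cY_t}{\max\{a,Y_t\}}=F(Y_t).$$

The same bound holds on $\{Y_t=1\}$, where $d_t=0$ and $F(Y_t)=c$. Summing over $t$ gives $\mathbb E\sum_td_t\le c$. Given the process, the event $Y_t\le\theta<Y_{t+1}$ has probability $d_t/\log(1/a)$. A union bound completes the proof. ∎

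### 4.2 Independent Thresholds

The bound (7) is additive in $T$ and is not sharp when the risk is of order one. To obtain the product in (8), we divide the ranks into blocks and give each block its own threshold.

Put $G_0=X_G$, $k_0=0$ and $k_b=n_1+\dots+n_b$. Given $G_{b-1}$, let $\tau_{b-1}$ be its hitting time, and define

$$Z^b_k(x)=\min_{0\le j\le k}q^{-j}\,\mathbb P_x\{\tau_{b-1}>j\},\qquad G_b=\{x:Z^b_{n_b}(x)\le q\}\supseteq G_{b-1}.\tag{14}$$

Draw $\log\theta_1,\dots,\log\theta_B$ independently and uniformly from $(\log q,0)$. Set $W=0$ on $G_0$, $W=T$ outside $G_B$, and

$$W(x)=k_{b-1}+\min\{k:Z_k^b(x)\le\theta_b\}\qquad\text{for }x\in G_b\setminus G_{b-1}.\tag{15}$$

The value in (15) lies in $\{k_{b-1}+1,\dots,k_b\}$. The sets $G_b$ do not depend on the thresholds, so a successful passage through one block reveals nothing about the thresholds below it.

### 4.3 Certificates with Several Modes

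A ranking fails on (4) because it must assign a single value to a state that may be visited repeatedly. Following the idea of multiple Lyapunov functions [9], we now allow several values per state.

**Definition 2 ($M$-Mode Ranking).** A family of rankings $W_1,\dots,W_M$ *ranks* a trajectory if $\tau<\infty$ and there are modes $i_0,\dots,i_\tau$ with $W_{i_0}(x(0))>\dots>W_{i_\tau}(x(\tau))$.

This still implies $\tau\le T$. The modes can be chosen causally, by starting from the largest available value and then always taking the largest one below its predecessor. The construction in Appendix A.1 turns the family into continuous functions, with an arbitrarily small increase in risk.

Define $R_{T,M}(p)$ as in Problem 1, using $M$-mode rankings. Then $R_{T,1}=R_T$. At the other extreme $R_{T,T}(p)=p$, by taking $W_i=i$ off the goal.

**Theorem 2 (Price with $M$ Modes).** For $1\le M\le T$ and $p\in(0,1)$,

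$$p^{M/T}\le R_{T,M}(p)\le\binom{T+M-1}M\,p^{M/(T+M-1)}.\tag{16}$$

With a prefactor independent of the horizon, we also have

$$R_{T,M}(p)\le\big(27+11\log(1/p)\big)\,p^{(M-1)/(T+M-1)}.\tag{17}$$

**Proof.** *Lower bound in (16).* Take (4) with $m=1$ and $\rho=p^{1/T}$, so that the property risk is $p$. With probability $\rho^M$ we have $x(0)=\dots=x(M)$. Ranking such a trajectory needs $M+1$ distinct values at one state.

*Upper bound in (16).* Put $q=p^{1/(T+M-1)}$ and

$$W_i(x)=\min\big(\{k\ge0:u_k(x)<q^{k+i-1}\}\cup\{T\}\big).$$

Let $A(0,0)=1$, let $A(0,i)=0$ for $i\ge1$, and let $A(k,i)=\sum_{j=0}^iA(k-1,j)$. Then $A(k,i)=\binom{k+i-1}i$ for $k\ge1$, and $A$ is non-decreasing in $k$.

We claim that if $W_i(x)\le k\le T-1$, then the trajectory from $x$ can be ranked with $i_0=i$, except with probability at most $A(k,i)q^i$. This is clear for $k=0$. For the induction step we may assume $W_i(x)=k$.

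Let $I$ be the largest $j\le i$ with $W_j(x(1))\le k-1$, and let $I=0$ if there is none. For $j<i$, the event $I=j$ implies $u_{k-1}(x(1))\ge q^{k-1+j}$. Since $u_k(x)<q^{k+i-1}$, Markov's inequality gives $\mathbb P_x\{I=j\}\le q^{i-j}$. Continue in mode $I$, counting $I=0$ as failure. The failure probability is at most

$$\sum_{j=0}^iq^{i-j}A(k-1,j)q^j=A(k,i)q^i,$$

which proves the claim.

Now start the system in mode $M$. If $W_M(x(0))=T$, define $I$ as above with $k=T$ and $i=M$. Since $\mathbb Eu_{T-1}(x(1))\le q^{T+M-1}$, the event $I=j<M$ has probability at most $q^{M-j}$. If instead $I=M$ or $W_M(x(0))<T$, the conditional failure probability is at most $A(T-1,M)q^M$. The same sum bounds the total by $A(T,M)q^M$.

*Bound (17).* Put $a=p^{T/(T+M-1)}$ and $\eta=p^{(M-1)/(T+M-1)}$, so that $\eta=p/a=a^{(M-1)/T}$. Define

$$g(x)=\sum_{k=0}^{T-1}\frac{\log\big(\max\{u_k(x),a\}/a\big)}{\log(1/a)}.$$

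Off the goal we have $1\le g\le T$, and there we set $W_i=\min\{T,\lfloor g\rfloor+i-1\}$. Write $g_t=g(x(t))$.

The process $u_{T-t}(x(t))$, $0\le t\le T$, is a martingale with mean at most $p$. Let $\zeta$ be the first time it exceeds $a$, with $\zeta=\infty$ if it never does. Then $\mathbb P\{\zeta<\infty\}\le\eta$. On $\{\zeta=\infty\}$ we have $\tau\le T$ and $g_t\le T-t$. Suppose in addition that

$$g_t+t\le g_{t'}+t'+M-1\qquad\text{for all }t'<t<\tau.\tag{18}$$

For $t<\tau$, the integers

$$\min\Big\{T-t,\ \min_{t'\le t}\big(\lfloor g_{t'}\rfloor+M-1-(t-t')\big)\Big\}$$

then decrease strictly and lie between $\lfloor g_t\rfloor\ge1$ and $\min\{T,\lfloor g_t\rfloor+M-1\}$. Hence the trajectory is ranked. It remains to bound the probability that $\zeta=\infty$ and (18) fails.

Let $\Phi=\prod_{k=0}^{T-1}(u_k+a)^{1/T}$, so that $a^{1-g/T}\le\Phi\le2a^{1-g/T}$. For $x\notin X_G$, Hölder's inequality gives

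$$\mathbb E_x\Phi(x(1))\le\prod_{k=1}^T(u_k(x)+a)^{1/T}=\Big(\frac{u_T(x)+a}{1+a}\Big)^{1/T}\Phi(x).$$

Before time $\zeta$ we have $u_T(x(t))\le a$. Hence $S_t=(2a)^{-t/T}\Phi(x(t))$, stopped at $\min\{\tau,\zeta,T\}$, is a supermartingale. Up to that time,

$$\tfrac12a^{1-(g_t+t)/T}\le S_t\le2a^{1-(g_t+t)/T}.$$

If $\zeta=\infty$ and (18) fails at $(t',t)$, then $a/2\le S_{t'}\le2$ and $S_t>S_{t'}/(4\eta)$. Choose the integer $i\in[0,\log(4/a)]$ with $2e^{-i-1}<S_{t'}\le2e^{-i}$. After first being at most $2e^{-i}$, the process $S$ then exceeds $2e^{-i}/(4e\eta)$. For each fixed $i$, this has probability at most $4e\eta$ by Ville's inequality. The total risk is therefore at most

$$\eta+4e\big(1+\log(4/a)\big)\eta\le\big(27+11\log(1/p)\big)\eta.\qquad∎$$

To interpret Theorem 2, fix a target certificate risk $r\in(p,1)$. By (16), at least $T\log(1/r)/\log(1/p)$ modes are needed in the worst case. By (17), $1+o(1)$ times this number suffices whenever that number tends to infinity, $p\to0$, and $\log\log(1/p)\ll\log(1/r)\ll\log(1/p)$.

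## 5 Comparison with Related Work

### 5.1 Learned Certificates and Converse Theorems

The results of [1, 2] bound the risk of a learned function. Theorem 1 bounds the risk of the best function that could be learned, and so identifies a floor for such guarantees.

Necessary and sufficient certificate conditions are known for almost-sure reachability [5] and for quantitative safety and reach-avoid properties [6]. Recent versions provide continuous certificates [7] and treat sets of initial states [8]. These conditions involve expectations or probabilities under the transition kernel, so they cannot be checked on an individual trajectory. Condition (3) can be, and Theorem 1 measures what this costs.

Time-varying certificates are known to be less conservative than time-invariant ones in the expectation-based setting [10]. Theorem 2 quantifies a corresponding trade-off for trajectory-wise conditions, between one function and one function per time step.

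### 5.2 Removal Lemmas for Directed Paths

The closest earlier arguments are combinatorial. Ranking the vertices of a directed graph by path length is the idea behind the Gallai–Hasse–Roy–Vitaver theorem, and Proposition 2(2) is an elementary use of it. Alon and Shapira [11] proved a polynomial removal lemma for directed paths. Fekete and Kun [12] showed that if a poset on $n$ points has density of $h$-element chains below $(\varepsilon/2)^h$, then deleting at most $\varepsilon n^2$ relations removes all such chains. Their proof uses a rank function defined by thresholds, so both that idea and the appearance of an $h$-th root have precedent.

Those results count edges under the uniform measure. Ours concern entire trajectories under an arbitrary Markov kernel. To our knowledge, the factor $T/\ell$, the sharp constants, the limit (9) and the trade-off in Theorem 2 are new.

We also borrow two standard devices. Randomly shifting a geometric sequence of thresholds is common in online and approximation algorithms [13]. Taking a geometric mean of iterates, as in $\Phi$, is classical in Perron–Frobenius theory.

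## 6 Numerical Results

We evaluate the formulas above at $T=100$, the horizon of the main benchmark in [1]. No simulation is involved.

Consider (4) with $m=20$ and $\rho=0.1$. Its property risk is at most $\binom{100}{19}10^{-81}<10^{-60}$. Nevertheless, every certificate has risk at least $1-0.9^{20}>0.87$.

Five modes remove most of this gap. On $(0,20]$, take $W_i(x)=5(\lceil x\rceil-1)+i$ for $i=1,\dots,5$. These rank the trajectory unless some state before the goal is visited more than five times, so their risk is at most $20\rho^5=2\cdot10^{-4}$.

Table 1 compares the lower bound (5) with the upper bound (7) at $q=a=p^{1/101}$, capped at one.

**Table 1.** Bounds on $R_{100}(p)$, rounded outwards.

| Property risk $p$ | $j$ in (5) | Lower bound | Upper bound |
|---|---|---|---|
| $10^{-101}$ | 16 | $0.48$ | $1$ |
| $10^{-202}$ | 11 | $0.043$ | $0.081$ |
| $10^{-303}$ | 8 | $3.4\cdot10^{-3}$ | $5.4\cdot10^{-3}$ |
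| $10^{-404}$ | 6 | $2.8\cdot10^{-4}$ | $4.0\cdot10^{-4}$ |

## 7 Conclusions

We have determined, up to absolute constants, the worst-case risk of the best trajectory-wise certificate. It equals the property risk for safety and for deterministic reachability. For stochastic reachability it is governed by the $T$-th root of the property risk, and an integrator with lost inputs is asymptotically extremal in both sharp regimes. More data or a richer single-function template cannot remove this price, but additional modes can.

Our constructions use the survival probabilities of the system and are therefore existence results. The number of sampled trajectories needed to learn a near-optimal certificate with several modes remains open.

## References

[1] L. Rickard, A. Abate and K. Margellos. Data-driven certificate synthesis. arXiv:2502.05510, 2025.

[2] N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine and V. Sindhwani. Learning stability certificates from data. arXiv:2008.05952, 2020.

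[3] M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24(339):1–74, 2023.

[4] T. Badings, M. Cubuktepe, N. Jansen, S. Junges, J.-P. Katoen and U. Topcu. Scenario-based verification of uncertain parametric MDPs. *International Journal on Software Tools for Technology Transfer*, 24, 2022.

[5] R. Majumdar, V. R. Sathiyanarayana and S. Soudjani. Necessary and sufficient certificates for almost sure reachability. *IEEE Control Systems Letters*, 8, 2024.

[6] B. Xue. Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. arXiv:2408.15572, 2024.

[7] B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973, 2026.

[8] B. Xue and C.-H. L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318, 2026.

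[9] M. S. Branicky. Multiple Lyapunov functions and other analysis tools for switched and hybrid systems. *IEEE Transactions on Automatic Control*, 43(4):475–482, 1998.

[10] R. Mazouz, L. Laurenti and M. Lahijanian. Time-varying reach-avoid control certificates for stochastic systems. arXiv:2603.25816, 2026.

[11] N. Alon and A. Shapira. Testing subgraphs in directed graphs. *Journal of Computer and System Sciences*, 69(3), 2004.

[12] P. T. Fekete and G. Kun. Posets are easily testable. arXiv:2302.11390, 2023.

[13] M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *ACM SIGACT News*, 37(4), 2006.

## A Proofs

### A.1 Proof of Proposition 1 – Reduction to Rankings

Given a candidate $(V,\delta)$, put

$$H=\frac{T(V+\delta)}{\sup_{X_I}V+\delta}.$$

By (2), $H\le T$ on $X_I$, $H>0$ off $X_G$, and $H>T$ outside $X$. Define $W=\min\{T,\lceil H\rceil\}$ off $X_G$, and $W=0$ on $X_G$.

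If (3) holds, then $H$ decreases by more than one at every step up to $k_G$. The trajectory therefore stays in $X$ until $k_G$, and $H(x(k_G))\le0$ in both cases of the definition of $k_G$. Thus $\tau\le k_G$, and $W$ ranks the trajectory. This shows that $r^\star$ is at least the stated infimum.

Conversely, fix a ranking $W$ and $\eta>0$. Let $\nu$ be the sum of the laws of $x(0),\dots,x(T)$. Put $E_0=\operatorname{int}X_G$ and $E_j=\{W=j\}\cap\operatorname{int}X$ for $1\le j\le T$. By inner regularity, there are compact sets $K_j\subset E_j$ with $\sum_j\nu(E_j\setminus K_j)<\eta$.

Choose disjoint open sets $O_j\supset K_j$, with $O_0\subset\operatorname{int}X_G$ and $O_j\subset(\operatorname{int}X)\setminus X_G$ for $j\ge1$. Choose continuous $\chi_j\colon\mathbb R^n\to[0,1]$ equal to one on $K_j$ and zero outside $O_j$. With $h_j=(1+1/T)j-1$, set

$$H=\Big(1-\sum_j\chi_j\Big)\big(T+\operatorname{dist}(\cdot,X_I)\big)+\sum_jh_j\chi_j.$$

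Then $H\ge1/T$ off $\operatorname{int}X_G$, $H\le T$ on $X_I$, and $H>T$ outside $X$. So $V=H-T$ with $\delta=T$ is a candidate, and the right-hand side of (3) is at least $-1$.

Suppose a ranked trajectory lies in $\bigcup_jK_j$ up to time $\tau$. Since $h_0=-1$ and $h_j>0$ for $j\ge1$, it has $k_G=\tau$. Each step decreases $V$ by at least $1+1/T$, so (3) holds. By Assumption 1, the remaining ranked trajectories have probability less than $\eta$. Letting $\eta\to0$ completes the proof. ∎

### A.2 Proof of Proposition 2 – Cases with No Price

For safety, summing the increment condition gives $V(x(k))<\inf_{X_U}V$ for $1\le k\le T$. Every certified trajectory is therefore safe.

Conversely, for $0<\eta<\operatorname{dist}(X_I,X_U)$, take $V=\max\{0,1-\operatorname{dist}(\cdot,X_U)/\eta\}$. This function is zero on $X_I$ and one on $X_U$. It certifies every trajectory that stays at distance at least $\eta$ from $X_U$ up to time $T$. As $\eta\to0$, these events increase to the event of safety.

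For deterministic reachability, $\tau$ is a Borel function $\tau(x)$ of the initial state. The ranking $W(x)=\min\{T,\tau(x)\}$ ranks every trajectory with $\tau\le T$. Now apply Proposition 1. ∎

### A.3 Proof of Proposition 3 – Lower Bound

Up to time $T$, the states of (4) are non-integers in $X$, so Assumption 1 holds. The goal is reached after $m$ unit disturbances.

If any of $w(0),\dots,w(m-1)$ is zero, a state repeats before $\tau$, and no ranking succeeds. Otherwise, a ranking equal to $\lceil x\rceil$ on $(0,T]$ succeeds. By Proposition 1, $r^\star=1-(1-\rho)^m$.

The event $\tau>T$ requires at least $T-m+1$ zeros among the first $T$ disturbances. A union bound gives the stated property risk. Taking $m=j+1$ and $\rho=\rho_j$ yields (5). ∎

### A.4 Proof of Proposition 4 – Upper Bounds

In both parts we bound the failure probability averaged over thresholds drawn independently of the trajectory. Some fixed choice of thresholds does at least as well, and Proposition 1 then applies.

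**Part 1.** Use $W_\theta$ from (11), with $\theta$ as in Lemma 1. For $j=1,\dots,T$, define

$$Y^j_t=Z_{j-t}(x(t)),\qquad t=0,\dots,j,$$

with the single exception $Y_0^T=a$. Use the natural filtration of the trajectory, except that for $j=T$ we take $\mathcal F_0$ to be trivial. Each process satisfies the hypothesis of Lemma 1. This follows from (12) and, at the exceptional step, from

$$\mathbb EY_1^T\le q^{1-T}\,\mathbb Eu_{T-1}(x(1))\le q^{1-T}p\le qa.$$

Suppose the trajectory is not ranked. Since ranks are non-negative integers, there is a first $t<\tau$ with $W_\theta(x(t+1))\ge W_\theta(x(t))$. Put $k=W_\theta(x(t))\ge1$ and $j=k+t$. All earlier steps decreased the rank, so $j\le T$.

Since $W_\theta(x(t+1))\ge k$, we have $Y^j_{t+1}=Z_{k-1}(x(t+1))>\theta$. If $k<T$, then $Y_t^j=Z_k(x(t))\le\theta$. If $k=T$, then $t=0$ and $Y^T_0=a\le\theta$.

In either case, one of the $T$ processes crosses $\theta$ upwards. Lemma 1 and a union bound give (7).

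**Part 2.** Use the ranking (15). We proceed in three steps.

*The initial state.* We claim that $x\notin G_b$ implies $u_{k_b}(x)\ge q^{k_b+b}$. For $b=0$ this holds because $u_0=1$ off the goal. If $x\notin G_b$ with $b\ge1$, then (14) gives $\mathbb P_x\{\tau_{b-1}>n_b\}>q^{n_b+1}$. On that event $x(n_b)\notin G_{b-1}$, so by induction

$$u_{k_b}(x)=\mathbb E_xu_{k_{b-1}}(x(n_b))\ge q^{n_b+1}q^{k_{b-1}+b-1}=q^{k_b+b}.$$

Markov's inequality now gives

$$\mathbb P\{x(0)\notin G_B\}\le p/q^{T+B}=q.\tag{19}$$

*One block.* Fix an initial state $x\in G_b\setminus G_{b-1}$. Let $\mathcal E_b$ be the event that $\tau_{b-1}<\infty$, that the trajectory stays in $G_b$ up to $\tau_{b-1}$, and that $W$ decreases strictly up to that time. Since $W\le k_{b-1}$ on $G_{b-1}$ for all thresholds, $\mathcal E_b$ depends on the thresholds only through $\theta_b$.

For $j=1,\dots,n_b$, put

$$Y_t^j=Z^b_{j-t}\big(x(t\wedge\tau_{b-1})\big),\qquad t=0,\dots,j.$$

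The argument for (12) applies to the chain stopped in $G_{b-1}$. By Lemma 1 with $a=q$, the probability that any of these processes crosses $\theta_b$ upwards is at most $n_bc(q)/\log(1/q)$.

Moreover, $Y_0^{n_b}\le q$, so $\mathbb E_xY_1^{n_b}\le q^2$. From time one, this process is a supermartingale when stopped on first exceeding $q$. By Ville's inequality, it exceeds $q$ with probability at most $q$.

Suppose neither exceptional event occurs. Then $Y_{n_b}^{n_b}\le q<1$, which forces $\tau_{b-1}\le n_b$. For $t\le\tau_{b-1}$ we have $Z^b_{n_b}(x(t))\le Y_t^{n_b}\le q$, so the trajectory stays in $G_b$.

If $W$ first failed to decrease at some $t<\tau_{b-1}$, put $k=W(x(t))-k_{b-1}$. As in Part 1, we would have $k+t\le n_b$ and $Y_t^{k+t}\le\theta_b<Y_{t+1}^{k+t}$, which has been excluded. Hence

$$\mathbb P_x(\mathcal E_b)\ge1-\varepsilon_b.\tag{20}$$

*Combining the blocks.* Let $\mathcal D_b$ be the event that the trajectory stays in $G_b$ and is ranked. It depends on the thresholds only through $\theta_1,\dots,\theta_b$. We show by induction that

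$$\mathbb P_x(\mathcal D_b)\ge\prod_{i\le b}(1-\varepsilon_i)\qquad\text{for all }x\in G_b.$$

The case $b=0$ is trivial, and for $x\in G_{b-1}$ the induction hypothesis suffices.

Let $x\in G_b\setminus G_{b-1}$. The event $\mathcal E_b$ and the state $x(\tau_{b-1})$ are determined by $\theta_b$ and the trajectory up to $\tau_{b-1}$. They are therefore jointly independent of $\theta_1,\dots,\theta_{b-1}$. By the strong Markov property and the induction hypothesis, given $\mathcal E_b$, the rest of the trajectory satisfies $\mathcal D_{b-1}$ with probability at least $\prod_{i<b}(1-\varepsilon_i)$. Together with (20), this completes the induction.

Taking $b=B$ and using (19) gives (8). ∎
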